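# STEEPEST DESCENT FOR CLOSED LINEAR OPERATORS: STRONGER TOPOLOGIES AND INEXACT GRADIENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $M$ be a closed linear operator between Hilbert spaces, not necessarily bounded or densely defined, and suppose that $Mx=g$ has a least-squares solution. Lee and Nashed proved that steepest descent in the graph topology converges in that topology if $M$ has closed range. With no assumption on the range, we determine all pairs of continuous weights $1\le V\le W$ for which every initial error of finite $W(|M|)$-weighted graph norm gives convergence in the $V(|M|)$-weighted graph norm. We also allow relative errors in the gradients, with positive tolerances $\varepsilon_n$ bounded away from $1$. Convergence in the graph topology is then guaranteed if and only if the range is closed or $\sum\varepsilon_n^2<\infty$.

**1. Introduction.** Let $M$ be a closed linear operator from a Hilbert space $H_1$ into a Hilbert space $H_2$. Let $Y$ be $\operatorname{Dom}M$ with the inner product $\langle x,y\rangle_Y=\langle x,y\rangle+\langle Mx,My\rangle$, and let $M_*$ be the adjoint of the bounded operator $M:Y\to H_2$. Lee and Nashed [9] showed that $M_*=S_{M^*}(MS_{M^*}+I)^{-1}$, where $S_{M^*}$ is the operator part of the adjoint relation $M^*$. Their main theorem [9, Theorem 3.4] concerns the iteration

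$$x_{n+1}=x_n-\alpha_nr_n,\qquad r_n=M_*(Mx_n-g),\qquad \alpha_n=\frac{\|r_n\|_Y^2}{\|Mr_n\|^2},\tag{1.1}$$

where $x_0\in Y$, and $x_{n+1}=x_n$ if $r_n=0$. It states that $x_n$ converges in $Y$ to a least-squares solution of $Mx=g$ when $\operatorname{Range}M$ is closed.

Much is known for bounded operators, and all of it applies to $M:Y\to H_2$. Kammerer and Nashed [7] treated nonclosed ranges under a source condition. McCormick and Rodrigue [10] obtained convergence whenever a least-squares solution exists. For rates of convergence and their sharpness see [3, 13], and for the asymptotic oscillation of the gradients see [1, 11]. Thus removing the closed range hypothesis from [9] would not by itself be new.

Two questions are not answered by these results. The first is whether the errors tend to zero in topologies stronger than that of $Y$, such as the higher Sobolev norms associated with a differential operator. The closest work known to us is [2], on conjugate gradient methods for unbounded operators. Convergence is proved there at regularity levels up to that of the minimized functional. The second question arises because each $r_n$ is the solution of an operator equation and can usually only be approximated: what relative accuracy is needed? Known results for such errors include linear convergence in the positive definite case and complexity bounds for convex minimization; see [8, 12] and their references.

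We answer both questions by necessary and sufficient conditions, valid for each closed operator and for data admitting a least-squares solution (Theorems 3.2 and 4.1). The first answer has the following consequences.

- Under exactly the hypotheses of [9], convergence is geometric in every weighted graph norm in which the initial error is finite. Among unbounded operators, this property characterizes those with closed range.
- For every unbounded operator with nonclosed range, some infinitely smooth initial error produces errors which are unbounded in the graph norm of $|M|^{1+\kappa}$ for all $\kappa>0$.
- If the initial error is an analytic vector of $|M|$, then the residual of the normal equation tends to zero, whatever the range.

The following notation is used throughout. We assume that $g\in\operatorname{Range}M+(\operatorname{Range}M)^\perp$. This is equivalent to the existence of a least-squares solution, and is automatic when the range is closed. Let $M^\#g$ be the least-squares solution of minimal norm, and let $P$ be the orthogonal projector onto $\operatorname{Null}M$. Put

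$$x^*=M^\#g+Px_0,\qquad e_n=x_n-x^*,\qquad Y_0=Y\cap(\operatorname{Null}M)^\perp .$$

The space $Y_0$ is also the orthogonal complement of $\operatorname{Null}M$ in $Y$. For each $g$, the initial error $e_0$ ranges over all of $Y_0$ as $x_0$ varies. The letter $K$ denotes positive constants independent of $n$.

**2. Spectral form of the iteration.** Regard $M$ as a densely defined operator in the closure $H_0$ of its domain, and put $B=|M|=(S_{M^*}M)^{1/2}$. Then $B$ is selfadjoint and nonnegative in $H_0$, with $\operatorname{Dom}B=\operatorname{Dom}M$ and $\|Bx\|=\|Mx\|$.

Put $A=M_*M$. Since $\langle Ax,y\rangle_Y=\langle Bx,By\rangle$, the operator $A$ is the restriction of $B^2(I+B^2)^{-1}$ to $Y$. The map $(I+B^2)^{1/2}:Y\to H_0$ is unitary and commutes with the spectral projectors of $B$. Hence the spectral measure $E$ of $A$ is obtained from that of $B$ by the substitution

$$\lambda=s^2/(1+s^2).$$

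Write $\Sigma=\operatorname{spec}(A)\cap(0,1)$. The range of $M$ is nonclosed exactly when $\Sigma$ accumulates at $0$, and $M$ is unbounded exactly when $\Sigma$ accumulates at $1$. For $x\in Y_0$, the measure $\mu_x=\|E(\cdot)x\|_Y^2$ is carried by $\Sigma$.

A *weight* is a continuous function $V:(0,\infty)\to[1,\infty)$. A lower case letter denotes the same function in the variable $\lambda$, so that $v(\lambda)=V(s)$. Let $Y_V$ be the Hilbert space of all $x\in Y_0$ with

$$\|x\|_V^2:=\|V(B)x\|_Y^2=\int v^2\,d\mu_x<\infty .$$

Growth of $V$ at infinity expresses smoothness, and growth at zero expresses a source condition. For $V(s)=(1+s)^\kappa$ with $\kappa\ge0$, this norm is equivalent to the graph norm of $B^{1+\kappa}$.

Since $Mx^*-g$ is orthogonal to $\operatorname{Range}M$, the iteration (1.1) becomes

$$r_n=Ae_n,\qquad e_n=p_n(A)e_0,\qquad p_n(\lambda)=\prod_{k<n}(1-\alpha_k\lambda).$$

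If $e_0$ is zero or an eigenvector of $A$, then $e_1=0$. We call all other elements of $Y_0$ *nondegenerate*. When $r_n\ne0$, put

$$z_n=r_n/\|r_n\|_Y,\qquad \nu_n=\mu_{z_n},\qquad a_n=\langle Az_n,z_n\rangle_Y=1/\alpha_n,\qquad b_n=\|(A-a_n)z_n\|_Y .$$

Thus $a_n$ and $b_n^2$ are the mean and variance of $\nu_n$. The monotonicity of the variance in the next statement goes back to Akaike [1].

**PROPOSITION 2.1.** *Let $e_0$ be nondegenerate. Then no $r_n$ vanishes, and for all $n$,*

$$z_{n+1}\perp z_n,\qquad Az_n=a_nz_n-b_nz_{n+1},\qquad d\nu_{n+1}=b_n^{-2}(\lambda-a_n)^2\,d\nu_n,\tag{2.1}$$

$$b_{n+1}\ge b_n>0,\qquad b_0^2\le a_n\le1-b_0^2.\tag{2.2}$$

PROOF. As $A$ is injective on $Y_0$, the vector $r_0$ is nondegenerate, so $b_0>0$. Suppose $b_n>0$. The identity $r_{n+1}=-\alpha_n(A-a_n)r_n$ gives $r_{n+1}\ne0$ and (2.1). Therefore

$$\langle(A-a_{n+1})z_{n+1},z_n\rangle_Y=\langle z_{n+1},Az_n\rangle_Y=-b_n,$$

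and so $b_{n+1}\ge b_n$. Finally, $A^2\le A$ gives $b_0^2\le b_n^2\le a_n(1-a_n)$. $\square$

The nondegenerate vectors form an open subset of $Y_0$, on which $b_0$ and each $\alpha_k$ are continuous. Consequently, for any weight $W$, the map $e_0\mapsto e_n$ is continuous from the nondegenerate vectors of $Y_W$ into $Y_W$.

We shall use the following theorem of Pronzato, Wynn and Zhigljavsky [11, Theorem 4]. *Let $\nu_0$ be a compactly supported probability measure whose support has minimum $m$ and maximum $L>m$. Define $\nu_n$ by the last formula in (2.1), where $a_n$ and $b_n^2$ are the mean and variance of $\nu_n$. Then there is $p\in(0,1)$ such that*

$$\nu_{2k}([m,x))\to p,\qquad \nu_{2k+1}([m,x))\to1-p\qquad(m<x<L).\tag{2.3}$$

The statement in [11] assumes $m>0$. This is no restriction, since the recursion commutes with translations.

**PROPOSITION 2.2.** *Let $e_0$ be nondegenerate and put $\mu=\mu_{e_0}$. There are numbers $0<a\le a'<1$, with $a'\ge1/2$, such that the following hold for all $n$.*

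(i) *$0\le p_n(\lambda)\le e^{-n\lambda}$ for $0<\lambda<a$.*

(ii) *$\|r_n\|_Y^2\le K\int\xi^2e^{-2n\xi}\,d\mu(\xi)$. In particular, $r_n\to0$ in $Y$.*

(iii) *For each $\varepsilon>0$ there is $K_\varepsilon$, independent of $n$, such that $|p_n(\lambda)|\le K_\varepsilon e^{\varepsilon n}\|r_n\|_Y$ for $\mu$-almost all $\lambda\ge a'$.*

PROOF. The measures $\mu$ and $\nu_0$ have the same support. Let $m<L$ be its endpoints. Each $a_n$ lies in $(m,L)$, and by (2.3) the even and odd subsequences of $\{a_n\}$ converge to points of $(m,L)$. Hence $a:=\inf a_n$ lies in $(m,L)$. Since $1\le\alpha_k\le1/a$, we obtain (i).

By (2.3), $\nu_n([m,a))$ is bounded away from zero for large $n$. Also

$$\nu_n([m,a))\,\|r_n\|_Y^2=\int_{[m,a)}\xi^2p_n(\xi)^2\,d\mu(\xi).$$

Thus (i) gives (ii) for large $n$, and for all $n$ after $K$ is increased.

If $L<1$, take $a'\in(\max(L,1/2),1)$. Then (iii) is vacuous. If $L=1$, put $\eta=b_0^2\le1/4$ and $a'=1-\eta$. By (2.2), all zeros of $p_n$ are at most $a'$, so $|p_n|\le|p_n(1)|$ on $[a',1]$. For $0<\delta<\eta$ and $\lambda\in[1-\delta,1]$ we have $\lambda-a_k\ge(1-\delta/\eta)(1-a_k)$. It follows that

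$$\|r_n\|_Y^2\ge(1-\delta)^2(1-\delta/\eta)^{2n}\,p_n(1)^2\,\mu([1-\delta,1)).$$

The last factor is positive because $L=1$. Choosing $\delta$ with $1-\delta/\eta\ge e^{-\varepsilon}$ proves (iii). $\square$

**3. Steepest descent method in stronger topologies.** In this section $V\le W$ are weights. We begin with a lower bound. A small component of the error near $\lambda=1$ is amplified until it carries a fixed share of the gradient. Meanwhile a component near $\lambda=0$ prevents the gradient from becoming too small.

**PROPOSITION 3.1.** *Let $z\in Y_0$ be nondegenerate, with $\mu_z$ compactly supported in $(0,1)$, and let $\delta>0$. There are constants $c,K_0>0$ with the following property. If $\xi,\lambda\in\Sigma$, $\xi<c$ and $\lambda>1-c$, then there are a nondegenerate $e_0\in Y_W$ with $\|e_0-z\|_W\le4\delta$ and an index $n$ such that*

$$n\le K_0(1+\log w(\lambda)),\qquad \|e_n\|_V\ge c\,\frac{\xi\,v(\lambda)}{w(\xi)\,w(\lambda)^{K_0\xi}}.\tag{3.1}$$

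PROOF. Choose $h\in(0,1/4)$ with $\operatorname{supp}\mu_z\subset[h,1-3h]$. After decreasing $\delta$, we can find $\eta>0$ such that every $e_0\in Y_0$ with $\|e_0-z\|_Y\le2\delta$ is nondegenerate and has $b_0^2\ge\eta$.

Let $\xi,\lambda\in\Sigma$ satisfy $\xi<\min(h/2,\eta/4)$ and $\lambda>1-h$. Choose compact neighborhoods $J\subset[\xi/2,2\xi]$ of $\xi$ and $J'\subset(1-h,1)$ of $\lambda$, on which $v$ and $w$ are within a factor $2$ of their values at $\xi$ and $\lambda$, respectively. Take unit vectors $u\in E(J)Y$ and $u'\in E(J')Y$, and set

$$e_0=z+\frac{\delta}{w(\xi)}u+\frac{\delta}{w(\lambda)}u'.$$

The three summands have disjoint spectral supports. We have $\|e_0-z\|_W\le4\delta$ and $\|e_0-z\|_Y\le2\delta$. In particular, $\alpha_k\le1/\eta$ for all $k$, by (2.2). Every $\nu_k$ is carried by $(0,1-3h]\cup J'$, and

$$\nu_0(J')\ge\frac{\delta^2}{4w(\lambda)^2(\|z\|_Y+2\delta)^2}.\tag{3.2}$$

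Suppose that $N\ge1$ and that $\nu_k(J')\le h/2$ for $0\le k\le N$. Let $k<N$, and let $y$ be a unit vector in the span of the orthonormal vectors $z_k,z_{k+1}$. By the Cauchy–Schwarz inequality,

$$\|E(J')y\|_Y^2\le\nu_k(J')+\nu_{k+1}(J')\le h.$$

Hence $\langle Ay,y\rangle_Y\le\beta:=1-2h$. By (2.1), the compression of $A$ to this span has diagonal entries $a_k,a_{k+1}$ and off-diagonal entries $-b_k$. Therefore

$$a_k,a_{k+1}\le\beta,\qquad(\beta-a_k)(\beta-a_{k+1})\ge b_k^2 .$$

For $\tau\in J'$ and $k\le N$ we have $\tau-a_k\ge\beta-a_k+h\ge(1+h)(\beta-a_k)$. Consequently

$$\prod_{k<N}\frac{(\tau-a_k)^2}{b_k^2}=\frac{\tau-a_0}{\tau-a_N}\prod_{k<N}\frac{(\tau-a_k)(\tau-a_{k+1})}{b_k^2}\ge h(1+h)^{2N}.$$

Integrating over $J'$ with respect to $\nu_0$ gives

$$h/2\ge\nu_N(J')\ge h(1+h)^{2N}\nu_0(J').$$

Together with (3.2), this bounds $N$ by a constant multiple of $1+\log w(\lambda)$. Thus there is an index $n$ with

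$$n\le K_1(1+\log w(\lambda)),\qquad\nu_n(J')>h/2,$$

where $K_1$ does not depend on $\xi$ or $\lambda$.

For $\tau\in J$ we have $\alpha_k\tau\le2\xi/\eta\le1/2$, and so $1-\alpha_k\tau\ge e^{-4\xi/\eta}$. Therefore

$$\|r_n\|_Y\ge\|E(J)r_n\|_Y\ge\frac{\delta\xi}{2w(\xi)}e^{-4n\xi/\eta}\ge\frac{\delta\xi}{2w(\xi)}e^{-K_1}w(\lambda)^{-4K_1\xi/\eta}.$$

On the other hand, since $\|A\|\le1$,

$$\|e_n\|_V\ge\tfrac12v(\lambda)\|E(J')e_n\|_Y\ge\tfrac12v(\lambda)\|E(J')r_n\|_Y\ge\tfrac12v(\lambda)(h/2)^{1/2}\|r_n\|_Y .$$

These two inequalities give (3.1). $\square$

We can now prove our first main result.

**THEOREM 3.2.** *Let $M$ be a closed linear operator, let $Mx=g$ have a least-squares solution, and let $V\le W$ be weights. For the iteration (1.1) the following are equivalent.*

(a) *$\|x_n-x^*\|_V\to0$ whenever $x_0-x^*\in Y_W$.*

(b) *The initial errors $e_0\in Y_W$ for which $\sup_n\|e_n\|_V<\infty$ form a set of second category in $Y_W$.*

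(c) *There is a constant $C>0$ such that*

$$s^2\,V(\sigma)\le C\,W(s)\,W(\sigma)^{Cs^2}\qquad\text{for all }s,\sigma\in\operatorname{spec}|M|\text{ with }0<s\le1\le\sigma .$$

PROOF. For $s\le1$, the number $\xi=s^2/(1+s^2)$ lies between $s^2/2$ and $s^2$. Hence (c) is equivalent, with a different constant, to

$$\xi\,v(\lambda)\le C\,w(\xi)\,w(\lambda)^{C\xi}\qquad(\xi,\lambda\in\Sigma,\ \xi\le\tfrac12\le\lambda).\tag{3.3}$$

That (a) implies (b) follows from Baire's theorem.

(c) $\Rightarrow$ (a). We may take $C\ge2$. Since $v\le w$, the inequality in (3.3) then holds for $\xi>1/2$ as well. Let $e_0\in Y_W$, which we may assume nondegenerate, and use the notation of Proposition 2.2. Put

$$F_n=\{\lambda\in\Sigma:\lambda\ge a',\ w(\lambda)\le e^{n/(2C)}\},\qquad G_n=\{\lambda\in\Sigma:\lambda\ge a',\ w(\lambda)>e^{n/(2C)}\}.$$

We split $\|e_n\|_V^2=\int v^2p_n^2\,d\mu$ into the integrals over $(0,a)$, $[a,a')$, $F_n$ and $G_n$.

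The first integral is at most $\int v^2e^{-2n\lambda}\,d\mu$, which tends to zero by dominated convergence. The second is at most $a^{-2}(\max_{[a,a']}v^2)\|r_n\|_Y^2$, which also tends to zero.

Let $v_n=\sup_{F_n}v$, with $v_n=0$ if $F_n$ is empty. By (3.3),

$$\xi v_n\le Cw(\xi)e^{n\xi/2}\qquad\text{for every }\xi\in\Sigma.$$

Using $a'\ge1/2$ and Proposition 2.2(ii), we obtain

$$\int_{F_n}v^2p_n^2\,d\mu\le4v_n^2\|r_n\|_Y^2\le4KC^2\int w(\xi)^2e^{-n\xi}\,d\mu(\xi)\longrightarrow0 .$$

Finally, Proposition 2.2(iii) gives, for each $\varepsilon>0$,

$$\int_{G_n}v^2p_n^2\,d\mu\le K_\varepsilon^2e^{2\varepsilon n}\|r_n\|_Y^2\int_{G_n}v^2\,d\mu.\tag{3.4}$$

If $m_0:=\inf\Sigma$ is positive, then $\|r_n\|_Y\le Ke^{-m_0n}$ by Proposition 2.2(ii), and we take $\varepsilon<m_0$. If $m_0=0$, fix $\xi\in\Sigma$ with $C\xi\le1/2$. Then (3.3) gives $v^2\le Kw$ on $\Sigma\cap[1/2,1)$. Hence $v^2\le Ke^{-n/(2C)}w^2$ on $G_n$, and we take $\varepsilon<1/(4C)$. In both cases the right side of (3.4) tends to zero.

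(b) $\Rightarrow$ (c). Suppose that (3.3) fails for every $C$. For $j=1,2,\dots$ choose $\xi_j\le1/2\le\lambda_j$ in $\Sigma$ with

$$\xi_jv(\lambda_j)>j\,w(\xi_j)\,w(\lambda_j)^{j\xi_j}.$$

Then $v(\lambda_j)>j$, so $\lambda_j\to1$ by the continuity of $v$. Also $j\xi_j<1$, because $v\le w$. Thus $\xi_j\to0$.

Let $D$ be the set of nondegenerate vectors whose spectral measures have compact support in $(0,1)$. It is dense in $Y_W$. Indeed, spectral truncations converge in $Y_W$. Since $\Sigma$ is infinite, a degenerate truncation can be made nondegenerate by adding arbitrarily small components near other points of $\Sigma$.

For $R>0$, the set

$$O_R=\{e_0\in Y_W:\ e_0\text{ is nondegenerate and }\|e_n\|_V>R\text{ for some }n\}$$

is open, by the observation following Proposition 2.1. Given $z\in D$ and $\delta>0$, apply Proposition 3.1 to $\xi_j,\lambda_j$ with $j\ge K_0$ large. It yields an $e_0$ within $4\delta$ of $z$ and an $n$ with $\|e_n\|_V\ge cj>R$. Hence $O_R$ is dense. The set in (b) is disjoint from $\bigcap_{R=1}^\infty O_R$, so it is of first category. $\square$

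The choice $V=W=1$ always satisfies (c). It recovers the convergence assertion of [9, Theorem 3.4], together with its extension to nonclosed ranges. The next result shows what a closed range adds.

**COROLLARY 3.3.** *Let $M$ be a nonzero closed linear operator, let $Mx=g$ have a least-squares solution, and let $W$ be a weight.*

(i) *Suppose that $\operatorname{Range}M$ is closed, and put $\gamma=\inf(\operatorname{spec}B\setminus\{0\})$. Then for every $e_0\in Y_W$,*

$$\limsup_{n\to\infty}\|e_n\|_W^{1/n}\le\frac1{1+2\gamma^2}<1 .$$

(ii) *Suppose that $\operatorname{Range}M$ is not closed and that $W$ is unbounded on $\operatorname{spec}B\cap[1,\infty)$. Let $\rho_n>0$ satisfy $\rho_n^{1/n}\to1$. Then $\sup_n\|e_n\|_W/\rho_n=\infty$ for all $e_0$ in a dense $G_\delta$ subset of $Y_W$.*

(iii) *Suppose that $M$ is unbounded and that $\operatorname{Range}M$ is not closed. Then there is an initial error $e_0\in\bigcap_{k\ge1}(\operatorname{Dom}B^k\cap\operatorname{Range}B^k)$ such that $\sup_n\|B^{1+\kappa}e_n\|=\infty$ for every $\kappa>0$.*

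PROOF. (i) We may assume that $e_0$ is nondegenerate. Here $\Sigma\subset[m_0,1)$, where $m_0=\gamma^2/(1+\gamma^2)$. The step $\alpha_n$ minimizes $\|M(e_n-\alpha r_n)\|$. Comparison with the step $2/(1+m_0)$ gives the classical estimate

$$\|r_n\|_Y\le\|Me_n\|\le\Big(\frac{1-m_0}{1+m_0}\Big)^n\|Me_0\|=(1+2\gamma^2)^{-n}\|Me_0\| .$$

As $w$ is bounded on $[m_0,a']$, Proposition 2.2(iii) gives

$$\|e_n\|_W^2\le\big(K+K_\varepsilon^2e^{2\varepsilon n}\|e_0\|_W^2\big)\|r_n\|_Y^2$$

for every $\varepsilon>0$. The assertion follows.

(ii) Apply Proposition 3.1 with $V=W$. Fix $\xi\in\Sigma$ with $\xi<c$ and $K_0\xi\le1/2$, and let $\lambda\to1$ along a sequence in $\Sigma$ on which $w(\lambda)\to\infty$. For the corresponding $e_0$ and $n$,

$$\|e_n\|_W\ge\frac{c\,\xi}{w(\xi)}\,w(\lambda)^{1/2},\qquad \rho_n\le Ke^{n/(4K_0)}\le Ke^{1/4}w(\lambda)^{1/4}.$$

As in the proof of Theorem 3.2, for each $R$ the nondegenerate $e_0$ with $\|e_n\|_W>R\rho_n$ for some $n$ therefore form a dense open set. Intersect these sets over $R=1,2,\dots$.

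(iii) We construct a particular weight. Put $W(s)=e^{1/s-1}$ for $s\le1$. Choose $s_j\in\operatorname{spec}B$ with $0<s_j\le j^{-2}$. Then choose $1<\sigma_1<\sigma_2<\cdots$ in $\operatorname{spec}B$, tending to infinity, with

$$s_j^2\,\sigma_j^{1/(2j)}>jW(s_j).$$

For $\sigma\ge1$ put $W(\sigma)=\sigma^{k(\sigma)}$, where $k\ge1$ is continuous and nondecreasing and $k(\sigma_j)=j$. Then $Y_W$ is contained in the domain and the range of every positive power of $B$.

Let $V(s)=\max(1,s)^\kappa$ with $0<\kappa\le1$. For each $C$ we have $\kappa-Cjs_j^2\ge1/(2j)$ for large $j$. Thus (c) fails along the pairs $s_j,\sigma_j$. By Theorem 3.2 and Baire's theorem, a single $e_0\in Y_W$ has $\sup_n\|e_n\|_V=\infty$ for all of $\kappa=1,\frac12,\frac13,\dots$. Since $e_n\to0$ in $Y$, this proves (iii). $\square$

By (iii), no finite amount of smoothness compensates for a nonclosed range. Gevrey regularity does, and Theorem 3.2 gives the critical exponent.

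**COROLLARY 3.4.** *Let $M$ be a closed linear operator and let $Mx=g$ have a least-squares solution. Let $\rho,\theta,\kappa>0$ and $t\ge0$, and put*

$$\mathcal G=Y_0\cap\operatorname{Range}B^t\cap\operatorname{Dom}\exp(\rho B^\theta),$$

*where $B^0=I$.*

(i) *If $\kappa\le\theta(1+t/2)$, then $e_n\to0$ in the graph norm of $B^{1+\kappa}$ for every $e_0\in\mathcal G$.*

(ii) *If $\kappa>\theta(1+t/2)$, $M$ is unbounded, and $\operatorname{spec}B$ contains an interval $(0,s_0)$, then $\{e_n\}$ is unbounded in that norm for some $e_0\in\mathcal G$.*

PROOF. Take $V(s)=(1+s)^\kappa$ and $W(s)=K(1+s^{-t})\exp(\rho's^\theta)$, with $K\ge1$ so large that $V\le W$.

For (i), let $\rho'=\rho/2$, so that $\mathcal G\subset Y_W$. For $s\le1\le\sigma$,

$$s^{2+t}\sigma^\kappa\le(s^2\sigma^\theta)^{1+t/2}\le C\exp(\rho's^2\sigma^\theta),$$

and (c) follows.

For (ii), let $\rho'=\rho$, so that $Y_W\subset\mathcal G$. Let $\sigma\to\infty$ in $\operatorname{spec}B$ and put $s=\sigma^{-\theta/2}$. Then $W(\sigma)^{Cs^2}$ stays bounded for each $C$, whereas $s^2V(\sigma)/W(s)$ has order $\sigma^{\kappa-\theta(1+t/2)}$. Hence (c) fails. $\square$

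REMARKS. (i) If $e_0\in\operatorname{Dom}B^2$, then $S_{M^*}(Mx_n-g)=B^2e_n$. The case $t=0$, $\theta=\kappa=1$ of Corollary 3.4 shows that this residual of the normal equation tends to zero in $H_1$ whenever $e_0$ is an analytic vector of $B$.

(ii) Let $M=d/dx$ in $L^2(\mathbb R)$, so that $Y=H^1(\mathbb R)$ and $\operatorname{spec}B=[0,\infty)$. For real $k>1$, the condition $\exp(\rho|\omega|^\theta)\hat e_0(\omega)\in L^2$ guarantees $e_n\to0$ in $H^k(\mathbb R)$ if and only if $k\le1+\theta$.

**4. Steepest descent method with inexact gradients.** In this section we write $(x,y)=\operatorname{Re}\langle x,y\rangle_Y$. Given tolerances $\varepsilon_n\in(0,1)$, call a sequence $\{x_n\}\subset Y$ *admissible* if, with $r_n=M_*(Mx_n-g)$,

$$x_{n+1}=x_n-\frac{(r_n,d_n)}{\|Md_n\|^2}\,d_n\quad\text{for some }d_n\in Y\text{ with }\|d_n-r_n\|_Y\le\varepsilon_n\|r_n\|_Y.\tag{4.1}$$

As before, $x_{n+1}=x_n$ if $r_n=0$. The step in (4.1) minimizes the residual along $d_n$. It is well defined when $r_n\ne0$, because $\operatorname{Re}\langle Me_n,Md_n\rangle=(r_n,d_n)>0$. The choice $d_n=r_n$ gives (1.1).

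Square-summable relative tolerances were used by Han and He [4] as a sufficient condition for proximal point algorithms. The Cauchy sequence argument below adapts the one used for the Landweber iteration in [5], which has a counterpart for greedy approximation in [6]. The closed range case is standard and is included for completeness.

**THEOREM 4.1.** *Let $M$ be a closed linear operator and let $Mx=g$ have a least-squares solution. Suppose that $\varepsilon_n>0$ and $\sup_n\varepsilon_n<1$. Then the following are equivalent.*

(a) *Every admissible sequence converges in the graph topology to a least-squares solution.*

(b) *Every admissible sequence is bounded in $H_1$.*

(c) *$\operatorname{Range}M$ is closed or $\sum_n\varepsilon_n^2<\infty$.*

PROOF. Clearly (a) implies (b).

(c) $\Rightarrow$ (a). We may assume that no $r_n$ vanishes. Put $\Delta_n=e_n-e_{n+1}$ and $f_n=\|Me_n\|^2=(r_n,e_n)$. The angle between $d_n$ and $r_n$ is acute, with sine at most $\varepsilon_n$. Hence

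$$\Delta_n=t_n(r_n+y_n),\qquad t_n>0,\quad(y_n,r_n)=0,\quad\|y_n\|_Y\le\tau_n\|r_n\|_Y,$$

where $\tau_n=\varepsilon_n(1-\varepsilon_n^2)^{-1/2}$. By (4.1),

$$f_n-f_{n+1}=\|M\Delta_n\|^2=(r_n,\Delta_n)=t_n\|r_n\|_Y^2.\tag{4.2}$$

Put $h_n=t_n\|r_n\|_Y$. Since $\|M\Delta_n\|^2\le\|\Delta_n\|_Y^2\le(1+\tau_n^2)h_n^2$, we deduce from (4.2) that

$$t_n\ge1-\varepsilon_n^2,\qquad h_n^2\le t_nf_n.\tag{4.3}$$

Suppose first that the range is closed. Then $\|r_n\|_Y^2\ge m_0f_n$, where $m_0=\inf\Sigma>0$. By (4.2) and (4.3), $f_n$ decays geometrically, and $h_n\le f_n/\|r_n\|_Y\le(f_n/m_0)^{1/2}$. Thus $\sum\|\Delta_n\|_Y<\infty$, and $e_n$ converges in $Y$ to an element of $\operatorname{Null}M$.

Suppose next that $\sum\varepsilon_n^2<\infty$, so that $\sum\tau_n^2<\infty$. As soon as $\tau_n\le1/2$,

$$\begin{aligned}\|e_{n+1}\|_Y^2&\le\|e_n\|_Y^2-2t_nf_n+2\tau_nh_n\|e_n\|_Y+(1+\tau_n^2)h_n^2\\&\le(1+4\tau_n^2)\|e_n\|_Y^2-2t_nf_n+\tfrac32h_n^2\\&\le(1+4\tau_n^2)\|e_n\|_Y^2-\tfrac12t_nf_n .\end{aligned}$$

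It follows that $\|e_n\|_Y$ has a finite limit and that $\sum t_nf_n<\infty$. By (4.3), $f_n\to0$ and $\sum h_n^2<\infty$. Hence $\sum\tau_nh_n<\infty$. Since $f_k$ is nonincreasing, for $n<l$ we have

$$|(e_n-e_l,e_l)|\le\sum_{k=n}^{l-1}\big(t_k\|Me_k\|\,\|Me_l\|+\tau_kh_k\|e_l\|_Y\big)\le\sum_{k\ge n}(t_kf_k+K\tau_kh_k).$$

The right side tends to zero. The identity

$$\|e_n-e_l\|_Y^2=\|e_n\|_Y^2-\|e_l\|_Y^2-2(e_n-e_l,e_l)$$

now shows that $\{e_n\}$ is a Cauchy sequence in $Y$. Its limit lies in $\operatorname{Null}M$, since $f_n\to0$.

(b) $\Rightarrow$ (c). Suppose that the range is not closed and that $\sum\varepsilon_n^2=\infty$. We construct an unbounded admissible sequence.

*The coefficients.* Partition the nonnegative integers into consecutive blocks, numbered $j=1,2,\dots$, so that the $j$th block $\{p,\dots,q+1\}$ satisfies

$$S:=\sum_{k=p}^{q-1}\varepsilon_k^2\ge16j^4 .$$

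We suppress the dependence of $p,q,S$ on $j$. For $p\le k<q$ put

$$c_k=\frac{\varepsilon_k}{j\sqrt S},\qquad\omega_k=\frac{\varepsilon_kc_k}4,\qquad T_k=\sum_{i=p}^k\omega_i .$$

Put also

$$c_q=\frac1j,\qquad c_{q+1}=T_{q-1}=\frac{\sqrt S}{4j}\ge j,\qquad R_j=4+2\sum_{k=p}^{q+1}c_k .$$

*The directions.* Since $\Sigma$ accumulates at $0$, we can successively choose unit vectors $u_k\in Y_0$ whose spectral measures are carried by disjoint intervals

$$[l_k,(1+\varepsilon_k/8)l_k]\subset(0,1/2],$$

with $l_k$ decreasing as rapidly as we wish. The $u_k$ are orthonormal, and $(Au_i,u_k)=0$ for $i\ne k$. The numbers $\lambda_k=(Au_k,u_k)$ satisfy $\|Au_k-\lambda_ku_k\|_Y\le\varepsilon_k\lambda_k/8$. We make the decrease so rapid that, in the $j$th block,

$$2\lambda_{k+1}R_j\le\frac{\varepsilon_k\lambda_kc_k}{8}\qquad(p\le k\le q+1),\tag{4.4}$$

$$\zeta_k:=\frac{\omega_kT_k\lambda_{q+1}}{c_{k+1}\lambda_{k+1}}\le\frac{\varepsilon_kc_k}8\qquad(p\le k<q).\tag{4.5}$$

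Each $\lambda_i$ is subject to finitely many upper bounds in terms of earlier choices, so this is possible.

*The iterates.* Define

$$\Delta_k=c_ku_k-\omega_ku_{q+1}+\zeta_ku_{k+1}\quad(p\le k<q),\qquad\Delta_k=c_ku_k\quad(k=q,q+1).$$

Then $\|\Delta_k-c_ku_k\|_Y\le\frac38\varepsilon_kc_k$ for all $k$. The sum over the $j$th block is

$$Z_j=\sum_{k=p}^{q+1}\Delta_k=\sum_{k=p}^qc_ku_k+\sum_{k=p}^{q-1}\zeta_ku_{k+1}.$$

The vectors $Z_j$ are mutually orthogonal, and $\|Z_j\|_Y\le2/j$. For $n$ in the $j$th block we may therefore put

$$e_n=\sum_{k=n}^{q+1}\Delta_k+\sum_{i>j}Z_i,\qquad x_n=M^\#g+e_n,\qquad d_n=\lambda_n\Delta_n .$$

Then $x_n-x_{n+1}=\Delta_n$ and $r_n=Ae_n$. Moreover $e_n=c_nu_n+e_n'$, where $e_n'$ lies in the closed span of $\{u_k:k>n\}$ and $\|e_n'\|_Y\le\|e_n\|_Y\le R_j$.

*Admissibility.* We have $\|Ae_n'\|_Y\le2\lambda_{n+1}R_j$. By (4.4), it follows that $\|r_n-\lambda_nc_nu_n\|_Y\le\frac14\varepsilon_n\lambda_nc_n$. Since $\|r_n\|_Y\ge(r_n,u_n)=\lambda_nc_n$, we obtain

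$$\|d_n-r_n\|_Y\le\tfrac58\varepsilon_n\lambda_nc_n\le\varepsilon_n\|r_n\|_Y .$$

We claim next that $(A\Delta_n,e_{n+1})=0$. For $n=q$ and $n=q+1$, this holds because $e_{n+1}$ has no $u_n$ component. For $p\le n<q$, the coefficients of $u_n$, $u_{n+1}$, $u_{q+1}$ in $e_{n+1}$ are $0$, $c_{n+1}$, $T_n$, respectively. By the definition of $\zeta_n$,

$$(A\Delta_n,e_{n+1})=-\omega_n\lambda_{q+1}T_n+\zeta_n\lambda_{n+1}c_{n+1}=0 .$$

Thus $(r_n,\Delta_n)=(Ae_{n+1}+A\Delta_n,\Delta_n)=\|M\Delta_n\|^2$. The step prescribed by (4.1) along $d_n$ is therefore exactly $\Delta_n$, and $\{x_n\}$ is admissible.

*Unboundedness.* In the $j$th block, $\|e_{q+1}\|_Y\ge c_{q+1}\ge j$. The spectral measure of $e_{q+1}$ is carried by $(0,1/2]$, so

$$\|e_{q+1}\|^2=\|e_{q+1}\|_Y^2-(Ae_{q+1},e_{q+1})\ge j^2/2 .$$

Hence $\{x_n\}$ is unbounded in $H_1$. $\square$

REMARK. The errors $d_n-r_n$ may have components in $\operatorname{Null}M$, so the limit in Theorem 4.1(a) need not be $x^*$. The divergent sequence constructed above does not use such components, since all its directions lie in $Y_0$. In particular, injectivity of $M$ does not permit larger tolerances.
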